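# Sharp constants for a random deletion problem with application to selective editing from a finite history

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal score function for selective editing found by Arbués, González and Revilla depends on a distribution that is known only through $h$ past periods. We determine the cost of this in their linear problem, with $N$ independent units, i.i.d. periods and $p$ error bounds. No moment or density condition is imposed on the scores. Let $n=N(h+1)$ tend to infinity with $p\log^4 n=o(n)$. Among the rules that respect the bounds for all exchangeable sequences of periods, the minimax number of additional edits is asymptotic to $\sqrt{(p-1)N/(2\pi(h+1))}$ for $p\ge2$, and to $\sqrt{N/(8\pi(h+1))}$ for $p=1$. We also find the exact asymptotics when the bounds may be exceeded by a factor $1+\eta$, with $\eta\to0$. For $0\le\eta\le1$, requiring the bounds only under independence changes the cost by at most a constant factor. The main step is an extremal inequality: among independent nonnegative random vectors, multinomial ones asymptotically need the most deletions to bring their sum below its mean.

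**Keywords:** Selective Editing; Expectation Constraints; Sample Average Approximation; Minimax Bounds

**AMS Subject Classification:** 90C15; 60E15; 62C20

## 1 Introduction

Take $n$ independent random vectors with $p$ nonnegative coordinates each. A constraint on their sum can be imposed in expectation or on every outcome. If it holds in the first sense, we can enforce it in the second by deleting some vectors, wholly or in part, after seeing them. We ask how many deletions this takes on average for the least favourable distributions.

The question comes from statistical data editing. Arbués, González and Revilla [3] minimize the expected number of questionnaires edited by hand, subject to bounds on the expected errors of $p$ aggregates. In the linear version of their problem, the solution is a score function whose weights are Lagrange multipliers. They estimate these from $h\le12$ past periods and report that the smaller bounds are then exceeded. Even when the error model is correct, estimated multipliers can violate the bounds by an arbitrary factor (section 3). To know how far the method can be improved, we have to find

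- a rule that meets the bounds without knowing the distribution;
- the least additional workload that any such rule must incur;
- how this workload falls when a small violation is tolerated.

The optimization approach to editing was developed further in [4] and [18]. For general expectation constraints, [21] and [16] give approximate feasibility and optimality of sample average solutions under tail or moment conditions. Conformal risk control gives exact feasibility for a bounded monotone loss [2], and [1] treats non-monotone and vector losses under stability conditions. Our rule solves the sample problem with the current period included. This symmetry device is known: it is the full-data reference algorithm of [1], and it is used for online packing in [13]. Our contribution is the exact evaluation of its cost.

The closest work on the deletion problem concerns random knapsacks. For $p=1$, the inequality of [6], extended in [19], bounds from above the expected number of items that fit. Lower bounds and asymptotics are given in [8] and [17]. Several constraints are treated by empirical process methods in [10], and the order $\sqrt{pn}$ for the number of deletions is what such methods lead one to expect. We obtain the sharp constant for every $p$, over all independent distributions, and we know of no earlier result that does so. For $p\ge2$ and $p\log^4n=o(n)$, the worst case needs

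$$(1+o(1))\sqrt{(p-1)n/(2\pi)}$$

deletions. This is $n$ times the asymptotic minimax total variation risk for estimating a distribution on $p$ points [12]. Thus, to first order, unbounded and overlapping coordinates are no worse than $p$ disjoint categories.

Section 2 solves the deletion problem (proposition 4). Section 3 states the editing problem, and section 4 gives its minimax workload (propositions 6 and 7). Section 5 treats quadratic constraints and dependent units. We close with some conclusions.

## 2 The general problem

Inequalities between vectors are coordinatewise, $\mathbf 1$ is the vector of ones and $x_+=\max(x,0)$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** *$X_1,\dots,X_n$ are independent integrable random vectors in $[0,\infty)^p$.*

Put $\mu=\sum_j\mathbf E X_j$. For $\eta\ge0$, let $D$ be the value of

$$[P]\qquad \min\ \sum_j y_j\qquad\text{s.t.}\quad y\in[0,1]^n,\quad \sum_j(1-y_j)X_j\le(1+\eta)\mu .$$

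We write $d(n,p,\eta)$ for the supremum of $\mathbf ED$ under assumption 1. By linear programming duality,

$$D=\sup_{\lambda\ge0}\Big\{\sum_j\min(1,\lambda^TX_j)-(1+\eta)\lambda^T\mu\Big\},\tag{1}$$

and likewise with any other nonnegative right-hand side.

Let $Z$ be standard normal and $G(\sigma,c)=\mathbf E(\sigma Z-c)_+$. This function is positively homogeneous and nondecreasing in $\sigma\ge0$. Define

$$\Gamma(n,p,\eta)=\max_{0\le m\le1}G\big(\sqrt{nm(p-m)},\ \eta nm\big),\qquad \kappa=\max_{z\ge0}zG(1,z).\tag{2}$$

The second maximum is $\kappa\approx0.1012$, attained at $z_0\approx0.612$. When $\eta=0$,

$$\Gamma(n,1,0)=\sqrt{\frac n{8\pi}},\qquad \Gamma(n,p,0)=\sqrt{\frac{(p-1)n}{2\pi}}\quad(p\ge2).\tag{3}$$

We use the following consequence of the Berry–Esseen theorem in Wasserstein distance (see [7]). If $S$ has variance $\sigma^2$ and is a sum of independent centred variables bounded in absolute value by $b$, then for all real $c$,

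$$|\mathbf E(S-c)_+-G(\sigma,c)|\le Cb.\tag{4}$$

### 2.1 The multinomial example

Let

$$d_0(n,p,\eta)=\sup_{0<q\le1/p}\ p\,\mathbf E\big(\mathrm{Bin}(n,q)-(1+\eta)nq\big)_+ .$$

**Proposition 1.** *$d\ge d_0\ge\Gamma-Cp$.*

*Proof.* Let $X_j$ equal each of the $p$ coordinate vectors with probability $q$, and zero otherwise. If the $k$-th of them occurs $n_k$ times, then $D=\sum_k(n_k-(1+\eta)nq)_+$. This gives the first inequality. The second follows from (4) with $m=pq$. □

### 2.2 Bounds from one coordinate

**Proposition 2.** *For all $n,p\ge1$ and $\eta\ge0$,*

$$d(n,p,\eta)\le L(n,p,\eta):=\min\{n,\ \sqrt{2pn},\ p/(2\eta)\}.$$

*If $0<\eta\le1$, then also $d(n,p,\eta)\le p(\kappa/\eta+C\eta^{-3/4})$.*

*Proof.* Suppose first that $\eta>0$. We can solve $[P]$ for each coordinate separately and take the maximum of the $p$ solutions. Hence $d(n,p,\eta)\le p\,d(n,1,\eta)$, and we consider $p=1$.

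An integrable law on $[0,\infty)$ is a mixture of laws with the same mean and at most two atoms, as in the Skorokhod embedding [11]. Conditioning on the mixing variables, we may assume that $X_j=c_j+b_jB_j$, with $c_j,b_j\ge0$ and independent $B_j\sim\mathrm{Bernoulli}(q_j)$. A feasible $y$ for the problem without the $c_j$ remains feasible with them. So we may take $c_j=0$ and, discarding null terms, $b_1\ge b_2\ge\dots>0$.

With $f_j=\min(1,\lambda b_j)$, the expression in (1) is

$$\sum_j\big[f_jB_j-(1+\eta)q_j\lambda b_j\big]\le\sum_jf_j\big[B_j-(1+\eta)q_j\big].\tag{5}$$

The $f_j$ are nonincreasing and lie in $[0,1]$. Summation by parts gives $D\le T$, where $T$ is the largest partial sum of the $B_j-(1+\eta)q_j$, including the empty one.

Since $T$ is convex in each $B_j$, its mean does not decrease when $B_j$ is replaced by a Poisson variable of mean $q_j$. For a unit rate Poisson process $\Pi$, the Pollaczek–Khinchine formula [5] gives

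$$\mathbf E\sup_{s\ge0}\{\Pi(s)-(1+\eta)s\}=\frac1{2\eta}.$$

Therefore $d(n,p,\eta)\le p/(2\eta)$.

Dividing the retained fractions $1-y_j$ by $1+\eta$ removes the slack and costs at most $\eta n$. Thus $d(n,p,0)\le\inf_{\eta>0}\{\eta n+p/(2\eta)\}=\sqrt{2pn}$. As $d\le n$ and $d$ is nonincreasing in $\eta$, the first claim follows.

For the second claim, put $s=\eta^{-3/2}$. Let $l$ be the first index with $q_1+\dots+q_l\ge s$, or the last index if there is none. Split the left side of (5) into $H_1(\lambda)+H_2(\lambda)$, according to whether $j\le l$ or $j>l$.

Let $T_1$ be the largest partial sum of the $B_j-q_j$ with $j\le l$. Doob's inequality gives $\mathbf ET_1\le2\sqrt{s+1}$. If there are no indices above $l$, then $D\le T_1$ and we are done. Otherwise rescale so that $b_l=1$, and define $T_2$ as $T$, using only the indices above $l$. Then

$$H_1(\lambda)\le T_1-s(\lambda-1)_+,\qquad H_2(\lambda)\le\min\{\lambda H_2(1),T_2\}.$$

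If $T_2\le s$, then $H_2(1)\le s$, so $\lambda H_2(1)-s(\lambda-1)_+\le H_2(1)_+$. Consequently,

$$D\le T_1+H_2(1)_++T_2\,1_{\{T_2>s\}}.$$

With $\nu=\sum_{j>l}b_jq_j$, the variable $H_2(1)$ has mean $-\eta\nu$ and variance at most $\nu$. By (4),

$$\mathbf EH_2(1)_+\le G(\sqrt\nu,\eta\nu)+C\le\kappa/\eta+C.$$

Finally, $e^\eta-1\le\eta+\eta^2$ implies $\mathbf E\exp\{\eta(B_j-(1+\eta)q_j)\}\le1$. The maximal inequality for supermartingales gives $P[T_2>x]\le e^{-\eta x}$. The last term therefore has mean at most $(s+1/\eta)e^{-\eta s}\le C$. □

### 2.3 Two lemmas

For the sharp constant at $\eta=0$, the coordinates have to be treated together. We first use a few deletions to make every vector small relative to the total second moment. The iteration in the proof is the outlier removal procedure of [9].

**Lemma 1.** *Let $\varepsilon>0$. After a positive rescaling of the coordinates, there are Borel functions $w_j$ with values in $[0,1]$ such that*

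$$U_j=w_j(X_j)X_j,\qquad \nu=\sum_j\mathbf EU_j,\qquad M=n^{-2}\mathrm{Id}+\sum_j\mathbf E[U_jU_j^T]$$

*satisfy*

*i) $U_j\in[0,1]^p$ and $U_j^TM^{-1}U_j\le\varepsilon$;*

*ii) for each $k$, either all the $U_j^k$ vanish or $\nu_k+1\le\mu_k$;*

*iii) $\sum_j\mathbf E[1-w_j(X_j)]\le p+(p/\varepsilon)\log(1+n^3)$.*

*Proof.* If $\sum_jP[X_j^k>0]\le1$, let $\chi_k$ be the indicator of $\{0\}$. Otherwise there is $c>0$ with

$$\sum_jP[X_j^k>c]\le1\le\sum_jP[X_j^k\ge c].$$

Rescale coordinate $k$ so that $c=1$. Let $\chi_k$ equal one below $1$ and zero above $1$, and choose $\chi_k(1)\in[0,1]$ so that $\sum_j\mathbf E[1-\chi_k(X_j^k)]=1$.

The weights $w_j(x)=\prod_k\chi_k(x^k)$ put $U_j$ in $[0,1]^p$ and delete at most $p$ vectors on average. They satisfy ii), because in the second case the deleted mass of coordinate $k$ is at least $1$. Lowering the weights preserves ii).

Now let $M_l$ be the matrix corresponding to the weights at stage $l$, starting from $l=0$. Set the weight to zero wherever $U_j^TM_l^{-1}U_j>\varepsilon$, and let $\pi_l$ be the expected number of vectors so removed. By concavity of $\log\det$,

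$$\log\det M_{l+1}\le\log\det M_l-\operatorname{tr}\big(M_l^{-1}(M_l-M_{l+1})\big)\le\log\det M_l-\varepsilon\pi_l .$$

All these determinants lie between $n^{-2p}$ and $(n+n^{-2})^p$. Hence $\sum_l\pi_l\le(p/\varepsilon)\log(1+n^3)$, and the limiting weights satisfy iii). By dominated convergence, $M_l\to M$. A vector that is never removed passes the test at every stage, which gives i). □

Let $I(\tau)=\phi(\Phi^{-1}(\tau))$, where $\phi$ and $\Phi$ are the density and distribution function of $Z$, and $I(0)=I(1)=0$. Differentiation in $c$ shows that

$$\sigma I(\tau)=\inf_c\{c\tau+G(\sigma,c)\}.\tag{6}$$

**Lemma 2.** *We have $I(x)^2\le x$ on $[0,1]$. Moreover, let $\tau$ be a random variable in $[0,1]$, not almost surely zero, and put $m=(\mathbf E\tau)^2/\mathbf E\tau^2$. There is a number $\tau_1\in(0,1/2]$ such that*

$$\mathbf E[I(\tau)^2]\le mI(\tau_1)^2,\qquad \mathbf E\tau\ge m\tau_1 .$$

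*Proof.* Let $J(x)=I(x)^2/x$ and $z=-\Phi^{-1}(x)$. From $I'=z$ and $I''=-1/I$ we get

$$J''(x)=\frac2x\Big[\Big(\frac{I(x)}x-z\Big)^2-1\Big].$$

Here $I(x)/x-z=\mathbf E[Z-z\mid Z>z]$ is the mean residual life of the normal law. It is positive, increases to infinity as $x$ increases to $1$, and equals $\sqrt{2/\pi}<1$ at $x=1/2$. So $J$ is concave up to some $x^*>1/2$ and convex afterwards.

The tangent to $J$ at $1/2$ is $(2/\pi)(1-x)$. It lies above $J$ on $(0,x^*]$ by concavity, and on $[x^*,1]$ by convexity, since $J(1)=0$. This proves the first claim.

Let $\bar J$ equal $J$ on $(0,1/2]$ and the tangent on $[1/2,1]$. It is a concave majorant of $J$, and $x\bar J(x)\le I(\min(x,1/2))^2$. Put $\tau_0=\mathbf E\tau^2/\mathbf E\tau$, so that $\mathbf E\tau=m\tau_0$. Jensen's inequality for the size-biased law of $\tau$ gives

$$\mathbf E[\tau J(\tau)]\le m\tau_0\bar J(\tau_0).$$

We can thus take $\tau_1=\min(\tau_0,1/2)$. □

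### 2.4 The sharp bound

**Proposition 3.** *Let $n\ge3$ and $a=(p\log^4n/n)^{1/6}\le1/4$. For every $\eta\ge0$,*

$$d(n,p,\eta)\le\Gamma(n,p,\eta)+C\sqrt{pn}\,\big(a+(\log n)^{-1/8}\big).$$

*Proof.* **Step 1: trimming.** Apply lemma 1 with $\varepsilon=a^2/(8\log n)$. Since $p\log^2n=a^3\sqrt{pn}$, the bound in iii) is at most $Ca\sqrt{pn}$.

Let $D'$ be the value of $[P]$ for the vectors $U_j$ and the right-hand side $(1+\eta)\nu+\mathbf 1$. If $y$ is feasible for that problem, then by ii) we may retain the fractions $(1-y_j)w_j(X_j)$ in the original one. Hence

$$\mathbf ED\le\mathbf ED'+Ca\sqrt{pn}.\tag{7}$$

The dual objective for $D'$ is negative when $\mathbf 1^T\lambda>n$. Writing $\min(1,x)=x-(x-1)_+$, we obtain

$$D'\le\max_{\lambda\in\Lambda}\{\lambda^T(\xi-\eta\nu)-\hat\Psi(\lambda)\},$$

where

$$\Lambda=\{\lambda\ge0:\mathbf 1^T\lambda\le n\},\qquad \xi=\sum_j(U_j-\mathbf EU_j),\qquad\hat\Psi(\lambda)=\sum_j(\lambda^TU_j-1)_+ .$$

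All maxima below are over $\Lambda$.

Let $\langle\cdot\rangle$ denote integration in a variable $u$ against the average of the laws of the $U_j$, and let $\|\cdot\|$ be the associated $L^2$ norm. Expectations $\mathbf E$ are taken with $u$ fixed. Put $|x|_*=(x^TM^{-1}x)^{1/2}$ and $\Psi=\mathbf E\hat\Psi$. Then

$$\nu=n\langle u\rangle,\qquad M=n^{-2}\mathrm{Id}+n\langle uu^T\rangle,\qquad\Psi(\lambda)=n\langle(\lambda^Tu-1)_+\rangle .$$

Also $n\langle|u|_*^2\rangle\le p$, so $n\langle|u|_*\rangle\le\sqrt{pn}$.

**Step 2: a representation of the noise.** Let $\xi^\circ=\sum_js_jU_j$, with independent fair signs $s_j$. Let $\zeta$ be either $\xi$ or $\xi^\circ$, and put $g(u)=u^TM^{-1}\zeta$. The formula for $M$ gives

$$\lambda^T\zeta=n^{-2}\lambda^TM^{-1}\zeta+n\langle g(u)\,\lambda^Tu\rangle .$$

For $\lambda\in\Lambda$ we have $|\lambda|_*\le n^2$ and $0\le\lambda^Tu\le n$. For $0\le x\le n$,

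$$gx\le g\min(1,x)+a(x-1)_++n(g-a)_+ .$$

Therefore, for all $\lambda\in\Lambda$,

$$\lambda^T\zeta\le n\langle g(u)\min(1,\lambda^Tu)\rangle+a\Psi(\lambda)+\rho,\qquad \rho=|\zeta|_*+n^2\langle(g-a)_+\rangle.\tag{8}$$

In the semidefinite order, $\operatorname{Cov}\zeta\preceq M$, so $\mathbf E|\zeta|_*\le\sqrt p$. For almost every $u$, the variable $g(u)$ has variance at most $|u|_*^2\le\varepsilon$. It is a sum of independent centred terms bounded by $2\sqrt\varepsilon\,|u|_*\le2\varepsilon$.

Take $\theta=a/(2\varepsilon)\ge1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbf E(g(u)-a)_+\le\theta^{-1}e^{-\theta a+\theta^2\varepsilon}\le n^{-2}.$$

Thus $\mathbf E\rho\le2\sqrt p$. Since $\mathbf E|g(u)|\le|u|_*$, (8) implies

$$\mathbf E\max\{\lambda^T\zeta-a\Psi(\lambda)\}\le3\sqrt{pn}.\tag{9}$$

**Step 3: replacing $\hat\Psi$ by $\Psi$.** We symmetrize while keeping a negative term, as in [14]. We need the contraction inequality of [15]: for fixed $u_j$, any bounded function $c$ and any 1-Lipschitz $\psi$,

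$$\mathbf E\sup_\lambda\Big\{c(\lambda)+\sum_js_j\psi(\lambda^Tu_j)\Big\}\le\mathbf E\sup_\lambda\Big\{c(\lambda)+\sum_js_j\lambda^Tu_j\Big\}.$$

Write $\Psi/2-\hat\Psi=(\Psi-\hat\Psi)-\Psi/2$ and symmetrize the first term with an independent copy of the sample. Contraction and (9) then give

$$\begin{aligned}\mathbf E\max\{\Psi/2-\hat\Psi\}&\le2\,\mathbf E\max\Big\{\sum_js_j(\lambda^TU_j-1)_+-\Psi/4\Big\}\\&\le2\,\mathbf E\max\{\lambda^T\xi^\circ-\Psi/4\}\le6\sqrt{pn}.\end{aligned}$$

Since $\hat\Psi\ge4a\hat\Psi=2a\Psi-4a(\Psi/2-\hat\Psi)$, it follows that

$$\mathbf ED'\le\mathbf EY+24a\sqrt{pn},\qquad Y=\max\{\lambda^T(\xi-\eta\nu)-2a\Psi(\lambda)\}.\tag{10}$$

Let $\hat\lambda$ be a measurable maximizer in the definition of $Y$. As $Y\ge0$, we have $a\Psi(\hat\lambda)\le\hat\lambda^T\xi-a\Psi(\hat\lambda)$. By (9),

$$\mathbf E\Psi(\hat\lambda)\le3\sqrt{pn}/a.\tag{11}$$

**Step 4: normal approximation.** From now on $\zeta=\xi$. By (8) and $\hat\lambda^T\nu\ge n\langle\min(1,\hat\lambda^Tu)\rangle$,

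$$Y\le n\big\langle(g(u)-\eta)\min(1,\hat\lambda^Tu)\big\rangle+\rho .$$

Put $\tau(u)=\mathbf E\min(1,\hat\lambda^Tu)$ and $\sigma(u)^2=\operatorname{Var}g(u)$. For every $c$,

$$\mathbf E[g(u)\min(1,\hat\lambda^Tu)]\le c\,\tau(u)+\mathbf E(g(u)-c)_+ .$$

By (4) and (6), the left side is at most $\sigma(u)I(\tau(u))+C\sqrt\varepsilon\,|u|_*$.

Next, $\sum_j\mathbf EU_j\,\mathbf EU_j^T\succeq\nu\nu^T/n$, so $\operatorname{Cov}\xi\preceq M-\nu\nu^T/n$. With $\hat m=|\nu|_*^2/n$, this yields

$$n\langle\sigma^2\rangle\le\operatorname{tr}(M^{-1}\operatorname{Cov}\xi)\le p-\hat m .$$

By the Cauchy–Schwarz inequality,

$$\mathbf EY\le\sqrt{n(p-\hat m)\langle I(\tau)^2\rangle}-\eta n\langle\tau\rangle+Ca\sqrt{pn}.\tag{12}$$

If $\|\tau\|=0$, the proof is complete. Otherwise let $m=\langle\tau\rangle^2/\|\tau\|^2\in(0,1]$.

**Step 5: comparing $\hat m$ with $m$.** This step accounts for the appearance of $p-1$ in (3). It rests on the fact that $\tau$ is almost a linear function of $u$.

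Let $\ell=\mathbf E\hat\lambda\in\Lambda$ and $v(u)=\mathbf E(\hat\lambda^Tu-1)_+$, so that $\ell^Tu=\tau(u)+v(u)$. With $\delta=\|v\|+n^{-1/2}$,

$$\ell^TM\ell\le1+n\|\tau+v\|^2\le n(\|\tau\|+\delta)^2 .$$

It follows that $v(u)\le\ell^Tu\le\sqrt{n\varepsilon}\,(2+\|v\|)$. By (11), $\langle v\rangle\le3\sqrt{p/n}/a$. Multiplying these bounds,

$$\|v\|^2\le\omega(2+\|v\|),\qquad\omega=3\sqrt{p/(8\log n)} .$$

Thus $\|v\|\le\omega+\sqrt{2\omega}$ and $\delta\le C\sqrt p\,(\log n)^{-1/4}$. Moreover,

$$\hat m\ge\frac{(\ell^T\nu)^2}{n\,\ell^TM\ell}\ge\frac{\langle\tau\rangle^2}{(\|\tau\|+\delta)^2}\ge m-\frac{2\delta}{\|\tau\|}.$$

Lemma 2 gives $\langle I(\tau)^2\rangle\le\|\tau\|$. It also gives $\tau_1$ such that

$$(p-\hat m)\langle I(\tau)^2\rangle\le m(p-m)I(\tau_1)^2+2\delta,\qquad\langle\tau\rangle\ge m\tau_1 .$$

Substituting in (12),

$$\mathbf EY\le\Big[\sqrt{nm(p-m)}\,I(\tau_1)-\eta nm\tau_1\Big]+\sqrt{2n\delta}+Ca\sqrt{pn}.$$

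By (6), the bracket is at most $\Gamma$. We conclude with (7) and (10). □

We can now solve the general problem.

**Proposition 4.** *If $n\to\infty$, $p\log^4n/n\to0$ and $\eta\to0$ (with $\eta=0$ allowed), then*

$$d(n,p,\eta)\sim d_0(n,p,\eta)\sim\Gamma(n,p,\eta).$$

*If $\eta\to0$ and $n\eta^2/p\to\infty$, all three are asymptotic to $\kappa p/\eta$, with no further condition on $p$.*

*Proof.* Put $z=\eta\sqrt{n/p}$. By passing to subsequences, it suffices to consider bounded $z$ and $z\to\infty$.

If $z$ is bounded, the choice $m=1/2$ in (2) gives $\Gamma\ge\frac12\sqrt{pn}\,G(1,z)$. The errors in propositions 1 and 3 are then $o(\Gamma)$.

If $z\to\infty$, the choice $m=z_0^2/z^2$ gives

$$\Gamma\ge\frac{z_0p}\eta\,G\big(\sqrt{1-m/p},\,z_0\big)=(\kappa+o(1))\frac p\eta .$$

By propositions 1 and 2, $\Gamma-Cp\le d_0\le d\le(\kappa+o(1))p/\eta$. □

## 3 The selective editing problem

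We keep the following notation from [3].

- There are $N$ units and $p$ aggregates.
- $\Delta_{it}\in[0,\infty)^p$ is the vector of local scores of unit $i$ in period $t$. Its $k$-th coordinate is the conditional second moment, given the available information, of the error that the unit contributes to aggregate $k$.
- $r_i\in[0,1]$ is the probability of leaving unit $i$ unedited.

Periods $1,\dots,h$ are past, period $h+1$ is current, and $n=N(h+1)$. We write $\Delta_i=\Delta_{i,h+1}$ and rescale the aggregates so that their positive error bounds equal one.

**Assumption 2.** *The $\Delta_{it}$ are independent, and the law $Q_i$ of $\Delta_{it}$ does not depend on $t$.*

The laws $Q_i$ are otherwise arbitrary. If $Q=(Q_1,\dots,Q_N)$ is known, the linear problem of [3] is

$$[P_L]\qquad \min_r\ \mathbf E\sum_i(1-r_i)\qquad\text{s.t.}\quad\mathbf E\sum_ir_i\Delta_i\le\mathbf 1 .$$

Its value $W(Q)$ is our benchmark. Replacing $r_i$ by $\mathbf E[r_i|\Delta_i]$ changes neither expectation, so in $[P_L]$ we may take $r_i=r_i(\Delta_i)$.

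**Definition 1.** *A rule is a Borel map from the array $(\Delta_{it})_{i\le N,\,t\le h+1}$ to $r\in[0,1]^N$. It is $\eta$-valid for a law of the array if $\mathbf E\sum_ir_i\Delta_i\le(1+\eta)\mathbf 1$. Its excess is the supremum of $\mathbf E\sum_i(1-r_i)-W(Q)$ over the laws satisfying assumption 2.*

**Definition 2.** *$R_{\rm ex}$ is the infimum of the excess over the rules that are $\eta$-valid whenever the periods are exchangeable. $R_{\rm ind}$ is the infimum over the rules that are $\eta$-valid whenever assumption 2 holds.*

Clearly $R_{\rm ind}\le R_{\rm ex}$. Further randomization of a rule is of no use, since it can be averaged out.

Estimating the multipliers from the past periods, as in [3], gives a rule in neither class. Let $p=1$, and let each score equal $b$ with probability $q\in(0,1)$ and zero otherwise. With probability $(1-q)^{Nh}$ all past scores vanish. The estimated multiplier is then zero and nothing is edited. So the expected error is at least $(1-q)^{Nh}Nqb$, which is unbounded in $b$.

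## 4 Linear case

### 4.1 Validity for exchangeable periods

For an array $x=(x_{it})$, let $V(x)$ be the value of

$$[P_S]\qquad\min\ \sum_{i,t}(1-r_{it})\qquad\text{s.t.}\quad r_{it}\in[0,1],\quad\sum_{i,t}r_{it}x_{it}\le(h+1)(1+\eta)\mathbf 1 .$$

The *pooled rule* takes the solution of least Euclidean norm for the observed array and uses its last column.

**Proposition 5.** *i) If the periods are exchangeable, the pooled rule is $\eta$-valid and has expected workload $\mathbf EV/(h+1)$.*

*ii) A rule that is $\eta$-valid for all exchangeable laws has expected workload at least $\mathbf EV/(h+1)$ under each of them.*

*iii) A rule that is $\eta$-valid whenever the units follow independent stationary time series has expected workload at least $\mathbf EV/(h+1)$ under assumption 2.*

*Proof.* The solution of least norm is unique, so it commutes with permutations of the periods. Every period therefore has the same expected workload and the same expected errors. This proves i).

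For ii), fix $x$ and apply the rule to a uniformly random permutation of its columns. Let $\bar r_{it}(x)$ be the mean of $r_i$ given that column $t$ is placed last. Validity for this law says that $\bar r(x)$ is feasible for $[P_S]$. Hence $\sum_{i,t}(1-\bar r_{it}(x))\ge V(x)$. If $x$ is now drawn from an exchangeable law, then $\mathbf E\bar r_{it}=\mathbf Er_i$, and ii) follows.

For iii), rotate each row of $x$ by an independent uniform cyclic shift. The rows become independent segments of stationary periodic series. Define $\bar r_{it}$ by conditioning on entry $(i,t)$ being last in its row. These rotations preserve every law satisfying assumption 2, so the same argument applies. □

The next proposition is our main result on editing.

**Proposition 6.** *The pooled rule attains $R_{\rm ex}$, and*

$$d_0(n,p,\eta)\le(h+1)R_{\rm ex}\le d(n,p,\eta)\le L(n,p,\eta).\tag{13}$$

*If $n\to\infty$, $p\log^4n/n\to0$ and $\eta\to0$, then $R_{\rm ex}\sim\Gamma(n,p,\eta)/(h+1)$. In particular, under these conditions with $\eta=0$,*

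$$R_{\rm ex}\sim\sqrt{\frac N{8\pi(h+1)}}\quad(p=1),\qquad R_{\rm ex}\sim\sqrt{\frac{(p-1)N}{2\pi(h+1)}}\quad(p\ge2).$$

*If $\eta\to0$ and $n\eta^2/p\to\infty$, then $R_{\rm ex}\sim\kappa p/(\eta(h+1))$.*

*Proof.* By proposition 5, the pooled rule is optimal and

$$(h+1)R_{\rm ex}=\sup_Q\{\mathbf EV-(h+1)W(Q)\}.$$

Let $r_i(\cdot)$ be feasible for $[P_L]$. The vectors $X_{it}=r_i(\Delta_{it})\Delta_{it}$ satisfy assumption 1, with $\mu\le(h+1)\mathbf 1$. If $y$ solves $[P]$ for them, then $(1-y_{it})r_i(\Delta_{it})$ is feasible for $[P_S]$. Thus

$$\mathbf EV\le(h+1)\,\mathbf E\sum_i(1-r_i)+d(n,p,\eta).$$

Taking the infimum over $r$ gives the upper bound.

For the lower bound, say that an entry has *type* $k$ if its $k$-th coordinate is $1/(Nq)$ and the others vanish, and type $0$ if it is zero. Give probability $q\le1/p$ to each of the types $1,\dots,p$. Then $W(Q)=0$. If $n_k$ entries have type $k$, then $V=\sum_k(n_k-(1+\eta)nq)_+$. This proves (13), and the asymptotics follow from proposition 4. □

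The lower bound does not depend on ties. Replace each $\Delta_{it}$ in the example by $(1-s)\Delta_{it}+s\upsilon_{it}/N$, with independent $\upsilon_{it}$ uniform on $[0,1]^p$. The scores then have densities and $W(Q)$ is still zero. Since $V$ is bounded and continuous, $\mathbf EV$ tends to its former value as $s\to0$.

### 4.2 Validity under independence only

A rule designed for assumption 2 alone is not covered by proposition 5. We now show that it can gain at most a constant factor.

**Proposition 7.** *For all $N,p\ge1$, $h\ge0$ and $0\le\eta\le1$,*

$$\frac{L(n,p,\eta)}{6000}\le(h+1)R_{\rm ind}\le(h+1)R_{\rm ex}\le L(n,p,\eta).$$

*If $\eta=0$, $p\to\infty$ and $n/p\to\infty$, then $R_{\rm ind}\ge0.19\sqrt{pN/(h+1)}$ eventually.*

*Proof.* Only the lower bounds remain to be proved. We use a product prior, as in Assouad's method [20], and impose validity at a third law between each pair of neighbours.

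Fix $q,\delta>0$ with $pq(1+\delta)<1$, and $\alpha,\beta\in(0,1)$. Let the entries have i.i.d. types, defined as in the previous proof, with law $P$ on $\{0,\dots,p\}$. The benchmark is $N\sum_{k\ge1}(P(k)-q)_+$.

For a given rule, let $y_k(P)$ be the average over $i$ of the probability that unit $i$ is edited, given that its current type is $k$. It is the integral of a fixed nonnegative function against $P^{\otimes(n-1)}$. The workload is at least $N\sum_{k\ge1}P(k)y_k(P)$, and validity requires

$$y_k(P)\ge1-(1+\eta)q/P(k).\tag{14}$$

Let $P(k)=q(1+\delta\theta_k)$, where the $\theta_k$ are independent Bernoulli variables of mean $\beta$. Averaging over $\theta$, the excess is at least

$$Nq\sum_k\mathbf E[y_k(P)-\delta\theta_k].$$

Fix $k$ and the other coordinates of $\theta$. Let $P_0$ and $P_1$ correspond to $\theta_k=0$ and $\theta_k=1$, and define

$$P_\alpha=P_0^{1-\alpha}P_1^\alpha/A,\qquad A=\sum_{l=0}^pP_0(l)^{1-\alpha}P_1(l)^\alpha\le1 .$$

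Then $P_\alpha(k)\ge q(1+\delta)^\alpha$. Hölder's inequality and (14) give

$$y_k(P_0)^{1-\alpha}y_k(P_1)^\alpha\ge A^{n}y_k(P_\alpha)\ge A^n\Big[1-\frac{1+\eta}{(1+\delta)^\alpha}\Big].$$

By the weighted inequality of arithmetic and geometric means, $(1-\beta)y_k(P_0)+\beta y_k(P_1)$ is at least $K$ times the left side, where

$$K=\Big(\frac{1-\beta}{1-\alpha}\Big)^{1-\alpha}\Big(\frac\beta\alpha\Big)^\alpha .$$

Let $A_*$ be the least value of $A$ over $k$ and $\theta$. When the bracket above is nonnegative, we obtain

$$(h+1)R_{\rm ind}\ge npq\Big\{KA_*^n\Big[1-\frac{1+\eta}{(1+\delta)^\alpha}\Big]-\beta\delta\Big\}.\tag{15}$$

For the first claim, take $\alpha=1/2$, $\beta=1/900$ and

$$b=\max\{2\eta,\min(1,\sqrt{p/n})\},\qquad1+\delta=(1+b)^2,\qquad q=\frac1{18\max(p,nb^2)}.$$

Then $b\le2$, $\delta\le4b$, and type $0$ has probability at least $1/2$ under every law in the prior. Therefore

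$$1-A=\tfrac12\sum_l\big(\sqrt{P_0(l)}-\sqrt{P_1(l)}\big)^2\le\tfrac12(qb^2+8q^2b^2)\le\frac1{18n}.$$

So $A_*^n\ge17/18$. The bracket in (15) is at least $b/6$, and $K>0.066$. The expression in braces thus exceeds $b/200$, and

$$(h+1)R_{\rm ind}\ge\frac{\min(nb,\,p/b)}{3600}\ge\frac{\min\{n,\sqrt{pn},p/(2\eta)\}}{3600}\ge\frac L{6000}.$$

For the second claim, fix $\gamma\in(0,1)$. Take $\alpha=1/3$, $\beta=1/20$, $q=\gamma/p$ and $\delta=\sqrt{3/(nq)}$, which tends to zero. Type $k$ contributes $(1+o(1))q\delta^2/9$ to $1-A$. The probability of type $0$ stays bounded away from zero, so that type contributes $O(q^2\delta^2)=o(1/n)$. Hence $A_*^n\to e^{-1/3}$, and (15) becomes

$$(h+1)R_{\rm ind}\ge\sqrt{3\gamma pn}\,\Big(\frac{Ke^{-1/3}}3-\frac1{20}+o(1)\Big).$$

Here $K>0.672$, so $\sqrt3\,(Ke^{-1/3}/3-1/20)>0.191$. It suffices to take $\gamma$ close to one. □

Thus, if $\eta=0$, $p\to\infty$ and $p\log^4n=o(n)$, then $\limsup R_{\rm ex}/R_{\rm ind}\le2.1$.

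The pooled rule waits for all current questionnaires, whereas a score function can be applied to each one on arrival. Under independence, the waiting can be avoided by giving up one period of data.

**Proposition 8.** *Let $h\ge1$. There is a rule in which $r_i$ depends only on the past and on $\Delta_i$, which is $\eta$-valid under assumption 2 and has excess at most $d(Nh,p,\eta)/h$.*

*Proof.* To decide on unit $i$, take the $h$ past columns and overwrite the entry $(i,h)$ with $\Delta_i$. Apply the pooled rule for $h$ columns and keep its $i$-th coordinate. The modified array has the law of the past array. So each unit has the same expected workload and errors as under that pooled rule, to which propositions 5 and 6 apply. □

## 5 Quadratic case

In the quadratic problem of [3], each period provides positive semidefinite matrices $\Sigma^1,\dots,\Sigma^p$ of conditional second moments. If $\tilde r\in\{0,1\}^N$ marks the unedited units, the error of aggregate $k$ is $\mathbf E[\tilde r^T\Sigma^k\tilde r]$.

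The lower bounds of section 4 apply to this problem as well. Indeed, errors equal to $\pm\sqrt{\Delta_{it}^k}$, with unobserved independent fair signs, give diagonal matrices. The two problems then coincide.

We can also find the minimax excess when the units are arbitrarily dependent. Here we let both the rule and the benchmark choose any probability distribution for $\tilde r$, which extends the independent randomization of [3]. Define $R_Q$ as $R_{\rm ex}$, but with the excess maximized over all i.i.d. sequences of tuples $(\Sigma^1,\dots,\Sigma^p)$.

**Proposition 9.** *We have*

$$N\,d_0(h+1,p,\eta)\le(h+1)R_Q\le N\,d(h+1,p,\eta).$$

*If $h\to\infty$, $p\log^4h/h\to0$ and $\eta\to0$, then $R_Q\sim N\,\Gamma(h+1,p,\eta)/(h+1)$.*

*Proof.* Workload and errors are linear in the distribution of $\tilde r$. We can therefore pose $[P_S]$ with one such distribution for each period. The proofs of parts i) and ii) of proposition 5 apply to it unchanged.

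Take a feasible benchmark strategy. By conditioning, we may assume that it depends only on the current matrices. Let $X_t$ be its vector of conditional errors in period $t$, and let $y$ solve $[P]$ for these $h+1$ independent vectors. In period $t$, edit everything with probability $y_t$ and otherwise follow the benchmark. This is feasible for the pooled problem and adds at most $N\sum_ty_t$ edits, which gives the upper bound.

For the lower bound, give a period each of the types $1,\dots,p$ with probability $q$. In a period of type $k$, let $\Sigma^k=\mathrm{Id}/(Nq)$. All other matrices vanish. The benchmark edits nothing. If $n_k$ periods have type $k$, the pooled value is $N\sum_k(n_k-(1+\eta)(h+1)q)_+$. The asymptotics follow from proposition 4. □

This rule involves a linear program of exponential size, so the proposition concerns workload and not computing time.

## 6 Conclusions

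We have found the exact first-order minimax cost of replacing a known score distribution by a finite history, for rules that are valid for exchangeable periods and under the growth conditions of proposition 6. It is attained asymptotically when each questionnaire affects at most one aggregate, chosen at random.

The finite bounds (13) are informative at the sizes of the case study in [3], namely $N=13{,}500$, $p=2$ and $h=12$. Exact validity costs between 12 and 65 additional questionnaires per period in the worst case, and the asymptotic formula gives about 13. If the squared error bounds may be exceeded by ten percent, the cost is below one questionnaire, whatever the value of $N$.

These results take the local scores to be the correct conditional moments, so they do not account for a misspecified error model. The error term in proposition 3 decreases slowly. For validity under independence alone, we have determined the order of the excess but not its exact constant.
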